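\documentclass[12pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\ins}{\operatorname{ins}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}

\title{Sharp bounds for insertion methods for the Euclidean traveling salesman problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the traveling salesman heuristics that take the points in some order and insert each one at the cheapest position in the current tour. For a metric space $X$, let $\ins_n(X)$ be the worst ratio between the resulting tour and an optimal tour, over all orderings of all sets of at most $n$ points in $X$. Rosenkrantz, Stearns, and Lewis (SIAM Journal on Computing, 1977) proved that $\ins_n(X)=O(\log n)$ for every $X$. In 1994, Azar and independently Bafna, Kalyanasundaram, and Pruhs proved that $\ins_n(\R^2)=\Omega(\log n/\log\log n)$. We close the gap in Euclidean space by showing that $\ins_n(\R^d)=\Theta(\log n/\log\log n)$, uniformly over all $d\ge2$. We also show that general metrics behave differently: they can force a ratio of $\Omega(\log n/\log\log\log n)$.
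\end{abstract}

\noindent{\bf Keywords}: traveling salesman problem, insertion heuristics, approximation ratio, Euclidean space

\section{Introduction}

We consider the insertion methods for the traveling salesman problem that were analyzed in \cite{rsl,azar,bkp}. Let $x_1,\dots,x_n$ be points of a metric space $X$, and write $|ab|$ for the distance between $a$ and $b$. The first tour is a loop of length $0$ at $x_1$. Each later point $x$ is inserted by choosing an edge $ab$ of the current tour that minimizes
\[
\iota(x;a,b)=|ax|+|xb|-|ab|,
\]
and splitting that edge into $ax$ and $xb$. The minimum value is the \emph{cost} $c(x)$, so the length of the final tour is the sum of the costs. Let $L$ be the length of an optimal tour through the same points. Define $\ins_n(X)$ to be the supremum of $\frac1L\sum_x c(x)$ over all sequences of at most $n$ distinct points of $X$ and all ways of breaking ties. Throughout, $\R^d$ has the Euclidean metric.

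Rosenkrantz, Stearns, and Lewis \cite{rsl} proved that $\ins_n(X)\le\lceil\log_2n\rceil+1$ for every $X$. They showed that the nearest and cheapest insertion orders have ratio at most $2$, and they asked whether every order has a bounded ratio. Azar \cite{azar} and Bafna, Kalyanasundaram, and Pruhs \cite{bkp} answered this negatively by proving that $\ins_n(\R^2)=\Omega(\log n/\log\log n)$. See \cite{apv} for a recent discussion of related online problems.

To our knowledge neither bound has been improved, either in the plane or in general metric spaces. We show that the lower bound gives the correct order in every Euclidean space of dimension at least two.

\begin{thm}\label{main}
For all $d\ge2$, we have $\ins_n(\R^d)=\Theta\left(\frac{\log n}{\log\log n}\right)$, with absolute constants.
\end{thm}

The upper bound does not follow from the triangle inequality alone.

\begin{thm}\label{metric}
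For every sufficiently large $n$, there is a metric space $X$ with $\ins_n(X)=\Omega\left(\frac{\log n}{\log\log\log n}\right)$.
\end{thm}

The upper bound starts from an idea of Geneson \cite{gen} in online learning of smooth functions. There, linear interpolation makes an error $e_i$ at an input whose distance from the earlier inputs is $d_i$. A packing argument gives the $d_i$ a separate budget at each scale, while the energy inequality $\sum e_i^2/d_i\le1$ of Kimber and Long \cite{kl} gives one budget that all scales must share. Geneson combines the two with H\"older's inequality. For insertion methods, the packing budget alone gives $O(\log n)$. We add an energy budget, and use it with H\"older's inequality to show that most points see their surroundings as nearly collinear over a long range of scales. We then prove that such points cost only $O(L)$ over $\Theta(\log\log n)$ consecutive dyadic scales, even though later insertions can remove the edges that would have made them cheap.

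The principle that a short curve is flat at most places and scales is due to Jones \cite{jones}; see \cite{schul,bm} for dimension-free versions and \cite{ds} for approximation by Lipschitz graphs over ranges of scales. We prove the form that we need directly. The construction for Theorem \ref{metric} first uses nested paths in the spirit of \cite{iw,aa,azar,bkp}. It then inserts midpoints in dyadic stages and spends a small share of the budget on each stage, as in the lower bounds of \cite{long,gen}.

\section{Bounds for arbitrary insertion orders}

We first prove the upper bound in Theorem \ref{main}, and then we prove Theorem \ref{metric}. Let $P$ be the set of input points. The first lemma is the standard packing bound behind the estimate in \cite{rsl}.

\begin{lem}\label{packing}
If $y$ is inserted before $x$, then $c(x)\le2|xy|\le L$. For $0<s\le L$, the costs that exceed $s$ sum to at most $2L(1+\ln(L/s))$. If $\ln n\ge3$, then all the costs sum to at most $3L\ln n$.
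\end{lem}

\begin{proof}
Inserting $x$ into an edge at $y$ costs at most $2|xy|$. Hence $x_1$ and the points of cost greater than $t$ have pairwise distances greater than $t/2$, so there are at most $2L/t$ points of cost greater than $t$. The costs exceeding $s$ therefore sum to at most $2L+\int_s^L(2L/t)\,dt$. For the last claim, take $s=L/n$.
\end{proof}

For the upper bound, we assume that $P\subseteq\R^d$. In this setting the cost is quadratic in the turning angle, just as the energy increment $e_i^2/d_i$ is quadratic in $e_i/d_i$.

\begin{lem}\label{angle}
Let $\mu=\min(|ax|,|xb|)>0$, and let $\phi$ be the angle between $x-a$ and $b-x$. Then $\mu\phi^2/10\le\iota(x;a,b)\le\mu\phi^2$.
\end{lem}

\begin{proof}
With $\alpha=|ax|$ and $\beta=|xb|$, the law of cosines gives
\[
\iota(x;a,b)=\frac{2\alpha\beta(1-\cos\phi)}{\alpha+\beta+|ab|}.
\]
Now use $0\le|ab|\le\alpha+\beta$, $\frac\mu2\le\frac{\alpha\beta}{\alpha+\beta}\le\mu$, and $\frac{2\phi^2}{\pi^2}\le1-\cos\phi\le\frac{\phi^2}2$.
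\end{proof}

Let $M=(\ln n)^{1/8}$ and $\theta=M^{-3}$. By Lemma \ref{packing}, we may assume that $M$ exceeds a large absolute constant. Call $z\in P$ \emph{straight at scale $r$} if there is a unit vector $u$, the \emph{axis} of $z$, such that $y-z$ is within angle $\theta$ of $u$ or $-u$ for every $y\in P$ with $r\le|yz|\le M^{21}r$.

By a tree we mean a finite tree drawn in $\R^d$ with straight edges, where crossings are ignored and a single point is allowed. Let $\ell(s)$ be the infimum of the lengths of trees that pass within distance $s$ of every point of $P$. Then $\ell$ is nonincreasing and $0\le\ell\le L$. The energy available near scale $r$ is
\[
\Delta(r)=\ell(M^{-4}r)-\ell(M^{23}r).
\]

\begin{lem}\label{straight}
Suppose that $L\ge M^{22}r$ and that $Q\subseteq P$ has pairwise distances greater than $r$. Then the number of points of $Q$ that are not straight at scale $r$ is $O\left(\frac1r\left(\frac LM+M^6\Delta(r)\right)\right)$.
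\end{lem}

\begin{proof}
Rescale so that $r=1$, and let $\rho=M^{-4}$, $W=M^{21}$, and $U=M^{22}$. Let $G$ be any tree of length $|G|\le2L$ that passes within $\rho$ of every point of $P$, and let $\Delta=|G|-\ell(M^{23})$. It suffices to prove the bound with $\Delta$ in place of $\Delta(1)$, since $|G|$ can be arbitrarily close to $\ell(\rho)$.

Choose a maximal set $V_0$ of points of $G$ whose pairwise distances along $G$ exceed $U$. Then $|V_0|\le\max(1,2|G|/U)=O(L/U)$. The \emph{core} is the smallest subtree containing $V_0$. Let $V$ consist of $V_0$ and the branch points of the core, so that $|V|\le2|V_0|$. The set $V$ cuts the core into $O(L/U)$ open \emph{arcs}. Each has length at most $2U$, since otherwise its midpoint could be added to $V_0$. Every point of $P$ is within $U+\rho\le M^{23}$ of $V$, so
\begin{equation}\label{nearopt}
\text{every tree containing $V$ has length at least $|G|-\Delta$.}
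\end{equation}

We define an energy measure $J$ on the core. On an arc with unit-speed parametrization $\gamma$, its density is $\frac12\|\gamma'-u\|^2=1-\langle\gamma',u\rangle$, where $u$ is the unit direction of the chord of the arc (any unit vector if the chord has length $0$). In addition, each point of the core carries an atom equal to the total length of the branches outside the core that are attached there. The total mass of $J$ is $|G|$ minus the total length of the chords, which is at most $\Delta$ by \eqref{nearopt}.

For $y\in P$, fix $y^*\in G$ within $\rho$ of $y$. Let $y^\circ$ be the point where the path from $y^*$ first meets the core, and let $t(y)\le J(\{y^\circ\})$ be the length of that path. We discard four kinds of points $z\in Q$ in turn.

\step{Points far from the core.} Discard $z$ if $t(z)>\rho$. The initial pieces of length $\rho$ of the corresponding paths are disjoint and lie outside the core, so there are at most $\Delta/\rho=M^4\Delta$ such points. The remaining points satisfy $|zz^\circ|\le2\rho$. Their projections $z^\circ$ are more than $\frac12$ apart, so a subarc of length $s$ contains at most $2s+1$ of them.

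\step{Points near the ends of arcs.} Discard $z$ if $z^\circ$ lies in $V$ or within distance $4W$ of an end of its arc, measured along the arc. This removes $O(W|V|)=O(L/M)$ points.

\step{Points near much energy.} Let $\kappa=\theta^2/100$. Discard $z$ if $z^\circ$ lies in a closed subarc $I$ of its arc with $|I|\ge1$ and $J(I)>\kappa|I|$. Choose one such $I$ for each of these points, and pass to a minimal subfamily with the same union. No point lies in three of its members, so their total length is at most $2\Delta/\kappa$. This removes $O(M^6\Delta)$ points.

\step{Points on crowded arcs.} The \emph{limb} of an arc consists of the open arc and all branches attached to it. Call an arc $e$ \emph{crowded} if it has a point $p_e$, more than $4W$ along $e$ from both ends, within Euclidean distance $2W$ of a point $q_e\in G$ outside its limb. Discard $z$ if $z^\circ$ lies on a crowded arc.

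To count these arcs, mark every arc independently with probability $\frac12$. Keep a crowded arc $e$ if it is marked and $q_e$ is not in the limb of a marked arc. Some outcome keeps at least a quarter of the crowded arcs. For each kept arc $e$ in turn, add the segment $p_eq_e$ to the tree. The resulting cycle contains the part of $e$ between $p_e$ and one of its ends. Delete the interior of this part along with its branches. This leaves a tree containing $V$, shortens it by at least $2W$, and does not affect the other kept limbs or their points $q_e$. By \eqref{nearopt}, there are at most $2\Delta/W$ crowded arcs. We have thus removed $O(U\Delta/W)=O(M\Delta)$ points.

\medskip
It remains to show that every surviving $z$ is straight. Let $u$ be the chord direction of its arc, and let $y\in P$ satisfy $1\le|yz|\le W$. Since $|y^*z^\circ|\le2W$ and the arc is not crowded, $y^\circ$ lies on the same arc. Let $s$ be the length of the subarc from $z^\circ$ to $y^\circ$, and extend it if necessary to a subarc $I$ of length $\sigma=\max(s,1)$. Then $t(y)\le J(I)\le\kappa\sigma$, and H\"older's inequality gives
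\[
\int_I\|\gamma'-u\|\le(2\sigma J(I))^{1/2}\le\sqrt{2\kappa}\,\sigma.
\]
Hence $y-z=\pm su+v$, where $\|v\|\le(\sqrt{2\kappa}+\kappa)\sigma+3\rho\le\theta\sigma/4$. Together with $|yz|\ge1$, this implies that $|yz|\ge\sigma/2$. The angle between $y-z$ and $\pm u$ is therefore at most $\arcsin(\theta/2)\le\theta$.
\end{proof}

For the points whose costs lie in $(2r,2Mr]$, packing alone gives a total of $O(L\log M)$. The next lemma removes the factor $\log M$ for the straight ones.

\begin{lem}\label{band}
Suppose that $L\ge M^{22}r$. The points $x$ that are straight at scale $r$ and satisfy $2r<c(x)\le2Mr$ have total cost $O(L)$.
\end{lem}

\begin{proof}
Rescale so that $r=1$, and let $W=M^{21}$ and $Z=M^{14}$. By Lemma \ref{packing}, each point in question is at distance greater than $1$ from all earlier points of $P$, and the costs of all points of $P$ sum to at most $3LM^8$. Let $\mu(x)$ be the length of the shorter of the two edges created by inserting $x$.

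\step{Step 1: Reduction to quiet windows.}
Consider the sum of $\max(|e|-W,0)$ over the edges $e$ of the current tour. Inserting $x$ increases this sum by at most $c(x)$, and by at most $c(x)-W$ if $\mu(x)>W$. Thus at most $3LM^8/W$ points have $\mu(x)>W$, and those of cost at most $2M$ contribute $O(L)$.

We split the other points into two classes, each with its own parameter $D$:
\[
\text{\emph{near}: }\ \mu(x)\le M^4,\ \ D=M^5;\qquad\qquad
\text{\emph{far}: }\ M^4<\mu(x)\le W,\ \ D=M^2.
\]
Fix one class. Choose a maximal set of \emph{centers} in it with pairwise distances greater than $D$, and assign each point of the class to a center within distance $D$. This partitions the class into at most $L/D$ \emph{windows}.

For a window $S$, let $z$ be its last point to be inserted, let $u$ be the axis of $z$, and define the \emph{height} $h(y)=\langle y,u\rangle$. If $w\in S\setminus\{z\}$, then up to sign $w-z$ is within angle $\theta$ of the axes of both $w$ and $z$. Consequently,
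\begin{equation}\label{common}
y-w\text{ is within angle $3\theta$ of $\pm u$ whenever $w\in S$, $y\in P$, and $1\le|yw|\le W$.}
\end{equation}
In particular, the heights of the points of $S$ differ by more than $\frac12$, and $|S|=O(D)$.

Call a window \emph{quiet} if the insertions that split an edge with an end within $5D$ of its center have total cost at most $Z$. Here we count insertions of all points of $P$. Any given point is within $5D$ of only $O(1)$ centers, because those centers are more than $D$ apart and lie within $10D\theta$ of the axis line through any one of them. So only $O(LM^8/Z)$ windows are not quiet. Each costs $O(MD)=O(M^6)$, for a total of $O(L)$. It now suffices to prove that every quiet window $S$ has cost $O(D)$.

\step{Step 2: Two geometric facts.}
Let $\psi=(MD)^{-1/2}$, so that $\theta\le\psi\le M^{-3/2}$. Call $y\in P$ \emph{tame} if $y-w$ is within angle $10\psi$ of $\pm u$ for every $w\in S$ with $|yw|\ge1$. By \eqref{common}, every point of $P$ within $W/2$ of a point of $S$ is tame. If a tame point $y$ is inserted before $w\in S$, then $|yw|>1$, and so $|h(y)-h(w)|>|yw|/2$. We say that an edge \emph{passes} $w$ if $h(w)$ lies strictly between the heights of its ends.

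\medskip\noindent
(A) \emph{Just before a point $w\in S$ is inserted, every edge with tame ends that passes $w$ also passes $z$.}

Otherwise, one end of the edge has height between $h(w)$ and $h(z)$, so it is within $4D$ of $w$. Inserting $w$ into this edge has turning angle at most $20\psi$. Lemma \ref{angle} gives $c(w)\le4D(20\psi)^2=1600/M<2$, a contradiction.

\medskip\noindent
(B) \emph{Let $p,q,y$ be tame points inserted before $w\in S$, and suppose that $h(p)\le h(q)<h(w)<h(y)$ or that all three inequalities are reversed. Then $|pq|<|py|$ and $\iota(y;p,q)\ge|yw|$.}

Indeed, the angle $pwq$ is at most $20\psi$ and $|qw|\le|pw|/\cos(10\psi)\le2|pw|\cos(20\psi)$. The law of cosines gives $|pq|\le|pw|$. The angles $pwy$ and $qwy$ are obtuse, so $|py|>|pw|$ and $|qy|>|yw|$. Both claims follow.

\medskip
Call a tame point $y$ a \emph{jump} if it is inserted before $z$ and $|yz|\le c(y)\le Z$. There are only $O(\log M)$ jumps. To see this, let $y$ and a later point $y'$ be jumps with heights on the same side of $h(z)$. Then $|yy'|\ge c(y')/2\ge|y'z|/2$, while the angle $yzy'$ is at most $20\psi$. Thus $|yz|$ and $|y'z|$ differ by a factor of at least $1.1$, and both lie in $[1,Z]$.

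\step{Step 3: An edge and an interval for each point.}
In the near class, let $S_0$ consist of the points $x\in S$ with $|h(x)-h(z)|>M^4$, and let $e_x$ be a shorter edge created by inserting $x$. In the far class, let $S_0=S\setminus\{z\}$. In both cases, the points of $S\setminus S_0$ cost $O(D)$ in total.

If $x\in S_0$ is in the far class, then its turning angle is at most $\sqrt{20M/M^4}\le5\psi$ by Lemma \ref{angle}. Applying \eqref{common} to the shorter new edge shows that the two new edges leave $x$ within angle $8\psi$ of $u$ and of $-u$ respectively. Both are longer than $M^4$, so the edge that $x$ splits passes $z$. Let $e_x$ be the new edge that leads away from $z$ in height.

In either class, $e_x=xb$ does not pass $z$, and its direction is within $8\psi$ of $\pm u$. We claim that
\begin{equation}\label{tame}
\text{every $y\in P$ with $\iota(y;x,b)\le Z$ is tame.}
\end{equation}
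We may assume that $|xy|>W/2$. Let $\alpha$ be the angle $yxb$. Projecting onto $b-x$ gives $|yb|\ge|xb|-|xy|\cos\alpha$, so $|xy|(1-\cos\alpha)\le Z$. Then $1-\cos\alpha\le2M^{-7}$, which implies that $\alpha\le\psi$. For $w\in S$, the angle between $y-x$ and $y-w$ is at most $\arcsin(4D/W)\le\psi$. This proves \eqref{tame}. In particular, both ends of $e_x$ are tame.

Let $I_x$ be the open interval of length $c(x)/4$ that starts at $h(x)$ and extends toward $h(b)$. Since $|xb|\ge c(x)/2$, the edge $e_x$ passes every point with height in $I_x$. Call $x\in S_0$ \emph{reopened} if $I_x$ contains the height of a point of $S$.

If $x$ is not reopened, then $I_x$ starts at a point of $h(S)$ and contains no point of $h(S)$. Every real number lies in at most two such intervals, and they all lie in an interval of length $2D+M$. The points of $S_0$ that are not reopened therefore cost at most $8(2D+M)=O(D)$.

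\step{Step 4: Every reopened point forces a jump.}
Let $x$ be reopened, and fix $w\in S$ with $h(w)\in I_x$. The earlier points of $S$ differ from $x$ in height by more than $c(x)/4$, so $w$ is inserted after $x$. Also $w\ne z$, because $e_x$ passes $w$. By symmetry, assume that $h(w)<h(z)$.

Starting from $E_0=e_x=xb$, we build a \emph{chain} of edges. Each is created before $w$ is inserted, has tame ends, and passes $w$ but not $z$. Suppose that we have reached $E_i=pq$, where $h(p)<h(w)<h(q)<h(z)$. By (A), this edge is split by some point $y$ that is inserted before $w$.

The end $q$ is within $4D$ of $w$, and hence within $5D$ of the center. The same holds for an end of each earlier edge of the chain. Since the window is quiet, the insertions that split $E_0,\dots,E_i$ cost at most $Z$ in total. Applying just these insertions to $xb$ produces a path from $x$ to $b$ through $y$ of length at most $|xb|+Z$. So $y$ is tame by \eqref{tame}, and exactly one of $py$ and $yq$ passes $w$.

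If that edge does not pass $z$, we call it $E_{i+1}$ and continue. Otherwise the chain ends at $E_i$, and $h(y)>h(z)$. In that case (B), applied at $z$, gives $|yz|\le c(y)\le Z$, so $y$ is a jump. There are finitely many insertions, so every chain ends in a jump.

\step{Step 5: Different reopened points force different jumps.}
Suppose that two chains end in the same jump, and hence in the same edge. Every edge other than the initial loop is created by splitting a unique earlier edge, so one chain is a final segment of the other. Thus there are reopened points $x\ne x'$ such that $e_{x'}=E_{i+1}$ in the chain of $x$, for some $i\ge0$. With $w$ chosen for $x$ as in Step 4, the point $x'$ splits $E_i$ before $w$ is inserted, and $e_{x'}$ passes $w$.

In the far class this is impossible, because the edge that $x'$ splits passes $z$. In the near class, (A) shows that $E_i$ does not pass $x'$. We can therefore name its ends $a,a'$ so that the heights of $x',a,w,a'$ are strictly monotone in this order. By (B) we have $|x'a|<|x'a'|$, so $e_{x'}=x'a$. This edge does not pass $w$, which is again a contradiction.

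Hence there are $O(\log M)$ reopened points. They cost $O(M\log M)=O(D)$, which completes the proof.
\end{proof}

\begin{thm}\label{upper}
There is an absolute constant $C$ such that $\ins_n(\R^d)\le C\frac{\ln n}{\ln\ln n}$ for all $d\ge1$ and $n\ge3$.
\end{thm}

\begin{proof}
The costs that are at most $2L/n$ sum to at most $2L$. By Lemma \ref{packing}, those that exceed $2L/M^{22}$ sum to $O(L\log M)$. Every other cost lies in an interval $(2r_j,2Mr_j]$ with $r_j=M^jL/n\le L/M^{22}$ and $j\ge0$. There are $O(\log n/\log M)$ such intervals.

The points with costs in $(2r_j,2Mr_j]$ have pairwise distances greater than $r_j$. Those that are straight at scale $r_j$ cost $O(L)$ by Lemma \ref{band}. The others cost $O(L+M^7\Delta(r_j))$ by Lemma \ref{straight}. Since $\Delta(r_j)=\ell(r_{j-4})-\ell(r_{j+23})$, the energies telescope to give $\sum_j\Delta(r_j)\le27L$. Therefore
\[
\frac1L\sum_xc(x)=O\left(\frac{\log n}{\log M}+M^7\right)=O\left(\frac{\log n}{\log\log n}\right).\qedhere
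\]
\end{proof}

Since $\R^d$ contains a plane when $d\ge2$, Theorem \ref{main} follows from Theorem \ref{upper} and the bound $\ins_n(\R^2)=\Omega(\log n/\log\log n)$ of \cite{azar,bkp}. Any $n$ points span a space of dimension at most $n$, so we also obtain the following.

\begin{cor}
If $H$ is a real Hilbert space of dimension at least $2$, possibly infinite, then $\ins_n(H)=\Theta(\log n/\log\log n)$.
\end{cor}

We now turn to general metrics. The construction first makes the tour cross between two points $k$ times. It then stretches all $k$ crossings along a single line, which an optimal tour only needs to traverse twice.

\begin{proof}[Proof of Theorem \ref{metric}]
We allow repeated points and break ties as we wish; both conventions are removed at the end. Fix a large odd integer $k$, and let $N=\lceil k/\ln k\rceil$ and $m=\lceil k\ln\ln k\rceil$. Define
\[
\lambda_j=(1+1/k)^j,\qquad w_j=k2^{-j}\lambda_j\qquad(0\le j\le m),
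\]
and let $\lambda_{m+1}=2\lambda_m$. For $1\le j\le m+1$, let $c_j=k2^{1-j}(\lambda_j-\lambda_{j-1})$. When $j\le m$, we have $c_j=2w_j-w_{j-1}=2^{1-j}\lambda_{j-1}$ and $w_j\ge2c_j$. The sequences $w_0,\dots,w_m$ and $c_1,\dots,c_m$ are decreasing, with $w_0=k$ and $c_1=1$. Moreover $c_{m+1}\ge c_m$ and $2c_{j+1}\ge c_j$, so
\begin{equation}\label{tail}
c_{j+1}+\dots+c_l+c_l\ge c_j\qquad(1\le j<l\le m).
\end{equation}

\step{The metric.}
We use shortest paths in a weighted graph, whose edges we call \emph{links}. The \emph{line} consists of the multiples of $2^{-m}$ in $[0,4k]$. For $0\le j\le m$, any two of its points that differ by $k2^{-j}$ are joined by a link of \emph{type} $j$ and weight $w_j$. Consecutive points are joined by a link of type $m+1$ and weight $2^{-m}\lambda_{m+1}$. So a link of type $j$ weighs $\lambda_j$ per unit of displacement.

Add vertices $A$ and $B$ at positions $-k$ and $5k$. For each integer $0\le s<k$, join $A$ to $s$ with weight $k+s$, and join $3k+s$ to $B$ with weight $2k-s$. Every link so far weighs at least the difference between the positions of its ends. Hence $|AB|=6k$, and each of the $k$ paths
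\begin{equation}\label{strand}
A,\quad s,\quad k+s,\quad 2k+s,\quad 3k+s,\quad B
\end{equation}
is a shortest path.

A \emph{detour} between vertices $y_0$ and $y_N$ is a path $y_0,y_1,\dots,y_N$ with new interior vertices and links of weight $\omega=|y_0y_N|/(N-2)$. Adding a detour changes no existing distance, and it gives $|y_sy_t|=|t-s|\omega$ whenever $|t-s|\le N-1$. A \emph{route} is a sequence of $N$ paths from $A$ to $B$. Its first path is a detour between $A$ and $B$. Each later path is formed by adding a detour between the ends of every link of the preceding path. We add $\lceil k/N\rceil$ routes that share only $A$ and $B$.

\step{Creating $k$ crossings.}
Begin with $A$ and $B$, so that the tour has two edges $AB$. We process $k-2$ of the route paths, going through each route in order. To process a path, insert a new copy of $A$ beside an old one at cost $0$. Call one end of the resulting edge of length $0$ the \emph{anchor} and the other end the \emph{tip}. Insert the remaining vertices of the path in order, each between the anchor and the tip, and let each become the new tip. A vertex that is already in the tour is inserted as a new copy. The net effect is to add the links of the path and one more edge $AB$ to the tour.

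We check that these are cheapest insertions along each detour $y_0,\dots,y_N$ of the path. For $1\le t<N$, our insertion of $y_t$ costs at most $2\omega$. Inserting it into an edge $y_{s-1}y_s$ with $s<t$ would cost $2(t-s)\omega\ge2\omega$. For any other edge, the shortest paths from $y_t$ to its two ends go through $y_0$ or $y_N$. If they go through the same one, then the cost is at least twice the distance from $y_t$ to that vertex, which is at least $2\omega$. Otherwise the cost is at least $|y_0y_t|+|y_ty_N|-|y_0y_N|=2\omega$. Finally,
\[
|Ay_{N-1}|=\min\bigl(|Ay_0|+(N-1)\omega,\ |Ay_N|+\omega\bigr)=|Ay_N|+\omega,
\]
so our insertion of $y_N$ costs $0$.

The tour now has exactly $k$ edges $AB$. By insertions of cost $0$, we turn them into the $k$ paths \eqref{strand}, which we call \emph{strands}.

\step{Stretching the strands.}
In stage $j=1,\dots,m$, we go through the strands and insert the midpoint of every edge of strand $s$ that lies between $k+s$ and $2k+s$ at the start of the stage. Each insertion replaces a link of type $j-1$ by two links of type $j$. During stage $j$, the line points of strand $s$ lie in $s+k2^{-j}\mathbb Z$. These $k$ cosets are disjoint because $k$ is odd.

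We will show that every link of type $i\le m$ is a shortest path, so that our insertion of a point $x$ in stage $j$ costs $c_j$. We will also show that every other edge would cost at least $c_j$. Note that $k\le x\le3k-1$. Comparing positions shows that the first and last edges of any strand would cost at least $2\ge c_j$. A route link has weight at most $k$, and its ends are at distance at least $2k$ from $x$, so it would also cost at least $c_j$.

Now let $pq$ be a link of type $i\le j$, with $q=p+k2^{-i}$, and consider a walk from $p$ to $q$. If it visits $A$ or $B$, then it weighs at least $2k\ge w_i+c_j$. If it uses a link of type less than $i$, then it weighs at least $w_{i-1}=2w_i-c_i\ge w_i+c_j$. So assume that it stays on the line and uses only types at least $i$.

For $i\le t\le m$, the net displacement of the steps of type greater than $t$ is a multiple of $k2^{-t}$. Let $l$ be the least such $t$ for which it is zero, or let $l=m+1$ if there is none. The steps of type at most $l$ have net displacement $k2^{-i}$. For $i\le t<l$, those with types in $(t,l]$ cover a distance of at least $k2^{-t}$. Hence the steps of type at most $l$ weigh at least
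\begin{equation}\label{coarse}
\lambda_ik2^{-i}+\sum_{t=i}^{l-1}(\lambda_{t+1}-\lambda_t)k2^{-t}=w_i+\sum_{t=i+1}^{l}c_t.
\end{equation}
In particular, $|pq|=w_i$.

Suppose in addition that the walk visits $x$, and that $pq$ is a current edge other than the one that $x$ bisects. We must show that the walk weighs at least $w_i+c_j$. We use the following observation: if $t\le m$ and $0<\delta\le k2^{-t}$, then steps that cover a distance of at least $\delta$ weigh at least $\lambda_t\delta$. Indeed, either one of them has type at most $t$ and weighs at least $w_t$, or all of them weigh at least $\lambda_t$ per unit.

If $pq$ belongs to the same strand as $x$, then $x$ lies outside $[p,q]$ by at least $k2^{-j}$. The forward steps weigh at least $w_i$, and the backward steps weigh at least $w_j\ge c_j$ by the observation.

Suppose instead that $pq$ belongs to another strand. If $l=m+1$, then \eqref{tail}, \eqref{coarse}, and $c_{m+1}\ge c_m$ give the required bound. Otherwise let $t=\max(j,l)$. The steps of type greater than $l$ taken before reaching $x$ have net displacement congruent to $x-p$ modulo $k2^{-l}$. This displacement is a multiple of $2^{-t}$, and it is nonzero because $x$ and $p$ lie in different cosets of $k2^{-t}\mathbb Z$. The remaining steps of type greater than $l$ have the opposite displacement. By the observation, these two sets of steps together weigh at least $2\lambda_t2^{-t}\ge c_t$. Adding \eqref{coarse}, and using \eqref{tail} when $l>j$, gives a total of at least $w_i+c_j$. So all of our insertions are cheapest insertions.

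\step{The ratio.}
The final tour has length at least $k2^mw_m=k^2\lambda_m$, and $\lambda_m=\Theta(\log k)$. All the points lie in the connected subgraph formed by the links of type $m+1$, the link from $A$ to $0$, and the last path of each route. Its weight is
\[
8k\lambda_m+k+\left\lceil\frac kN\right\rceil\cdot6k\left(\frac N{N-2}\right)^N=O(k\log k).
\]
An optimal tour is at most twice as long, so the ratio is $\Omega(k)$. The number of points is $O(kN^N+k2^m)=2^{O(k\log\log k)}$. Given $n$, we may thus take $k=\Omega(\log n/\log\log\log n)$.

To remove repetitions and ties, increase the distance from each point $x$ to the ends of the edge that it splits by $\epsilon$, and increase its distance to every other earlier point by $2\epsilon$. Increments in $\{\epsilon,2\epsilon\}$ satisfy the triangle inequality, so the result is a metric on distinct points. From the third point on, the chosen insertion becomes more expensive by exactly $\epsilon$,  while an insertion into an edge with different ends becomes more expensive by at least $2\epsilon$. The same tours are therefore forced, and the ratio is still $\Omega(k)$ when $\epsilon$ is small.
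\end{proof}

\section{Discussion}

Theorem \ref{main} determines the worst-case order of insertion methods in every Euclidean space of dimension at least two. The result is asymptotic, and our proof improves on $\lceil\log_2n\rceil+1$ only for extremely large $n$. It would be interesting to find the leading constant and to decide whether it depends on the dimension.

We have not determined the order for general metric spaces. A factor of $\log\log\log n$ separates Theorem \ref{metric} from the upper bound of \cite{rsl}, and we do not know whether the ratio is $o(\log n)$ uniformly over all metrics.

Another direction is to find the norms for which Theorem \ref{upper} holds. We used the Euclidean norm to pass from a small excess in length to a small angle. This implication fails in the rectilinear plane, which is a natural case to examine next.

\end{document}
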